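# α-Fair Contextual Bandits without a Shared Reward Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair recommendation policy favors the items that have earned little so far, so it needs to know what each item has earned across all users. The α-fair contextual bandit policy of Chaudhary and Sinha supplies this information by coupling its per-context learners through one shared vector of cumulative rewards. It attains the approximation factor $c_\alpha=(1-\alpha)^{-(1-\alpha)}$ against adversarial rewards. We ask what the shared vector is worth. Suppose that the learners can read one another only along a directed graph whose largest acyclic induced subgraph has $K$ vertices. When the number of contexts per learner is unrestricted, we show that the optimal factor on every such graph is exactly $c_\alpha d_K$, where

$$
d_K=\max_{0\le s\le 1}\left(\frac{1+(K-1)s}{1+(K-1)s^{1/(1-\alpha)}}\right)^{1-\alpha}\le K^{1/4}.
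$$

When $M$ learners have one context each and share nothing, the optimal factor is exactly $d_M$, which can be smaller than $c_\alpha$. Both factors are attained efficiently with bandit feedback. Neither can be improved with full information and unlimited messages.

## 1 Introduction and related work

A recommender system that is fair to its items has to account for them globally. Whether a song should be offered to one listener depends on how well it has already done with the others. However, the listeners may be served by different devices, regions or companies that do not exchange click data. With a linear objective this causes no loss, since each context can be optimized separately. With the α-fair objective, uninformed learners may all promote the same items and neglect those that only one of them could have served. This paper determines how much utility is lost in this way.

Our starting point is the adversarial α-fair contextual bandit problem of Chaudhary and Sinha (2023), who build on Sinha et al. (2023). Their policy has one learner per context, and every learner reads and updates a common reward vector on each of its rounds. Its approximation factor $c_\alpha<1.445$ is also the optimal ratio for online matching with power returns (Devanur and Jain, 2012). Later work on online concave welfare, such as Huang et al. (2025) and Patton (2025), likewise assumes a single decision maker.

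The cost of missing information has been studied for other objectives. Papadimitriou and Yannakakis (1993) considered linear programs whose variables are set by separate agents. Christodoulou et al. (2010) found the optimal makespan ratio among fractional scheduling rules that treat each job in isolation. The closest results are those of Gharesifard and Smith (2018) and Grimsman et al. (2019) on greedy submodular maximization, in which each agent moves once and sees only some of the earlier moves. The loss there is linear in the fractional independence number of the information graph. Our agents learn, they move repeatedly in an adversarial order, and our lower bounds cover all policies. For additive rewards, independence numbers and acyclic subgraphs appear in regret rates (Alon et al., 2017; Cesa-Bianchi et al., 2020). Here they determine the approximation factor. We know of no earlier bounds for the α-fair problem with limited sharing.

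**Our contributions:**

- For every sharing graph, we give a bandit policy with factor $c_\alpha d_K$ and regret $O(T^{(1-\alpha)/2})$. Each learner takes the coordinatewise *maximum* of its neighbors' vectors and needs no other knowledge of the graph.
- For $M$ learners with one context each and no communication, we give a bandit policy with factor $d_M$ and the same order of regret. At $\alpha=1/2$ this factor is $\sqrt{(1+\sqrt M)/2}$. For $M\le 8$, it improves on the factor $\sqrt2$ that Chaudhary and Sinha obtain with full sharing.
- We prove matching lower bounds for both factors, in the worst case over the number of arms and the smallest reward.
- For every fixed graph, number of contexts, number of arms and smallest reward, we determine the optimal factor up to an absolute constant.

Proofs not given in the main text are in the Appendix.

## 2 The networked setting

There are $N\ge2$ arms and a directed *sharing graph* $G$ without loops, whose vertices are the learners. Each learner owns $m$ contexts, and $M$ is the total number of contexts. Each learner also has a private memory and a *board*. An arc $u\to v$ means that $v$ can read the board of $u$.

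An oblivious adversary fixes contexts $c_t\in[M]$ and reward vectors $r(t)\in[\delta,1]^N$ for $t\in[T]$, where $\delta>0$. Round $t$ proceeds as follows.

1. The owner of $c_t$ becomes active. It observes $c_t$ and reads the boards available to it.
2. It pulls an arm $I_t$, possibly at random.
3. It observes $r(t)$ (**full information**) or only $r_{I_t}(t)$ (**bandit feedback**).
4. It may rewrite its own board. The other learners remain idle.

The architecture of Chaudhary and Sinha is the complete graph with $m=1$.

Let $K=K(G)$ be the largest number of vertices that induce a subgraph with no directed cycle. If sharing is always mutual, $K$ is the independence number. To model idle learners that forward boards between rounds, replace $G$ by its transitive closure. Then $K$ is the number of strongly connected components.

### 2.1 Utility function and the regret metric

Fix $0<\alpha<1$. Throughout, we write

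$$
p=1-\alpha,\qquad \phi(y)=y^p/p,\qquad c_\alpha=p^{-p},\qquad \|z\|_p=\Big(\sum_i z_i^p\Big)^{1/p}.
$$

The cumulative reward of arm $i$ is $R_i(T)=1+\sum_{t:I_t=i}r_i(t)$. A static benchmark assigns a distribution $x_*^j\in\Delta_N$ to each context $j$ and collects $R_i^*=1+\sum_t x^{c_t}_{*,i}r_i(t)$. It is chosen centrally and in hindsight. The $c$-approximate regret is

$$
\mathrm{Regret}_T(c)=\max_{x_*}\sum_{i}\phi(R_i^*)-c\,\mathbb E\sum_i\phi(R_i(T)).
$$

The total utility has order $T^p$. We therefore call $c$ *achievable* if some policy has $\mathrm{Regret}_T(c)\le o(T^p)$ uniformly over all sequences. Let $c^*(G,m,N,\delta)$ be the infimum of the achievable factors, and set

$$
c^*(G,m)=\sup_{N,\ \delta>0}c^*(G,m,N,\delta).
$$

Our answers involve

$$
f_K(s)=\frac{1+(K-1)s}{1+(K-1)s^{1/p}},\qquad d_K=\max_{0\le s\le1}f_K(s)^p .
$$

**Note:**

1. The horizon $T$ is known. Our upper bounds use bandit feedback, and our lower bounds allow full information, unlimited boards and shared randomness. All our statements about $c^*$ therefore hold under both kinds of feedback.
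2. Hölder's inequality gives $1+(K-1)s\le K^\alpha(1+(K-1)s^{1/p})^p$. Hence $1\le d_K\le K^{\alpha p}\le K^{1/4}$.
3. With $w=(K-1)s^{1/p}$ we have $f_K=(1+(K-1)^\alpha w^p)/(1+w)$. Since $\max_w w^p/(1+w)=\alpha^\alpha p^p$, it follows that $d_K\sim(\alpha^\alpha p^p)^pK^{\alpha p}$ as $K\to\infty$.
4. At $\alpha=1/2$ the maximum is attained at $s=1/(1+\sqrt K)$, and $d_K^2=(1+\sqrt K)/2$.

### 2.2 Algorithm design I: Linearization

With a shared vector, one linearizes the utility at the total reward of each arm. Our learners do not know this total. We instead split it into $K$ layers and linearize at the *largest layer*. The next lemma shows that this costs the factor $d_K$. Both of our policies rely on it.

**Lemma 2.1.** *Let $Y,Z^1,\dots,Z^K$ be bounded random vectors in $\mathbb R_+^N$ with $\bar Z_i:=\max_kZ_i^k>0$, and let $\beta>0$. If*

$$
\mathbb E\sum_iY_i\bar Z_i^{-\alpha}\le\beta\,\mathbb E\sum_{i,k}(Z_i^k)^p, \tag{1}
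$$

*then*

$$
\mathbb E\sum_i\phi(Y_i)\le\beta^pd_K\,\mathbb E\sum_i\phi\Big(\sum_kZ_i^k\Big).
$$

See Section 6.1 for the proof.

### 2.3 Algorithm design II: Merging boards by their maximum

Each learner $v$ posts a vector $H^v$ of *heights*, which stands in for the cumulative rewards. The heights are updated like the logical clocks of Lamport (1978), with one clock per arm. The active learner takes the maximum of the values it can see and then adds its own reward. Following Chaudhary and Sinha, each context runs an ordinary bandit policy on rewards weighted by marginal utilities. We evaluate these marginal utilities at the heights.

> **Algorithm 1: Max-Merge**
>
> 1. Set $h=2+2\sqrt{MT(\ln N)/N}$ and $H^v\leftarrow h\mathbf 1$ for every learner $v$. Start one copy of Exp3 for each context.
> 2. On round $t$, the active learner $v$ does the following.
>    - Compute $H(t)$, the coordinatewise maximum of $H^v$ and all $H^u$ with $u\to v$.
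>    - Pull the arm $I_t$ proposed by the copy of Exp3 for $c_t$.
>    - Give that copy the gain $g_{I_t}(t)$, where $g_i(t)=(h/H_i(t))^\alpha r_i(t)$.
>    - Post $H^v\leftarrow H(t)+r_{I_t}(t)e_{I_t}$.

Picture each reward as a brick placed at the current height of its arm. Several bricks can occupy the same height only if their learners form an acyclic set, so the pile is at most $K$ bricks thick. This produces the layers required by Lemma 2.1, even when $G$ cannot be partitioned into $K$ cliques.

**Lemma 2.2.** *For every run of Algorithm 1, there are vectors $Z^1\ge\dots\ge Z^K\ge0$ such that, for each arm $i$:*

- *(a) $Z_i^1\ge H_i(t)\ge h$ for all $t$;*
- *(b) $\sum_kZ_i^k=R_i(T)+h-1$;*
- *(c) $\phi(h-1)+\sum_{t:I_t=i}r_i(t)H_i(t)^{-\alpha}\le\sum_k\phi(Z_i^k)$.*

See Section 6.2 for the proof. The gains $g(t)$ depend on earlier pulls, but the benchmark does not. The following standard guarantee for Exp3 (Auer et al., 2002) is therefore sufficient.

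**Theorem 2.3** (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). *Run Exp3 with learning rates $\sqrt{(\ln N)/(tN)}$ on the losses $1-g_i(t)$, where $g(t)\in[0,1]^N$ may depend on the pulls before round $t$. For every $n$ and every fixed arm $i$,*

$$
\mathbb E\sum_{t\le n}\big(g_i(t)-g_{I_t}(t)\big)\le2\sqrt{nN\ln N}.
$$

These three statements give our first upper bound.

**Theorem 2.4.** *On every graph $G$ and for every $m$, Algorithm 1 satisfies*

$$
\mathrm{Regret}_T(c_\alpha d_K)\le c_\alpha d_KN\phi(h)=O_\alpha\big(d_KN(MT)^{(1-\alpha)/2}\big).
$$

*Proof.* Fix an optimal benchmark $x_*$, and let $T_j$ be the number of rounds with context $j$. Apply Theorem 2.3 to context $j$, conditionally on the random bits of the other copies, and average over $i\sim x_*^j$. Summing over $j$ and using $\sum_j\sqrt{T_j}\le\sqrt{MT}$, we obtain

$$
\mathbb E\sum_{t,i}x^{c_t}_{*,i}r_i(t)H_i(t)^{-\alpha}\le\mathbb E\sum_tr_{I_t}(t)H_{I_t}(t)^{-\alpha}+2h^{-\alpha}\sqrt{MTN\ln N}.
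$$

Our choice of $h$ gives $N+2\sqrt{MTN\ln N}=N(h-1)$. Hence

$$
\mathbb E\sum_iR_i^*(Z_i^1)^{-\alpha}
\le N(h-1)h^{-\alpha}+\mathbb E\sum_tr_{I_t}(t)H_{I_t}(t)^{-\alpha}
\le\mathbb E\sum_{i,k}\phi(Z_i^k).
$$

The first step uses Lemma 2.2(a). The second uses Lemma 2.2(c) and $(h-1)h^{-\alpha}\le\phi(h-1)$.

Thus (1) holds with $Y=R^*$ and $\beta=1/p$. By Lemma 2.1, Lemma 2.2(b) and the subadditivity of $\phi$,

$$
\sum_i\phi(R_i^*)\le c_\alpha d_K\,\mathbb E\sum_i\big(\phi(R_i(T))+\phi(h)\big).\qquad\blacksquare
$$

**Remarks:** The bound does not depend on $\delta$. On the complete graph $d_K=1$, so we recover the factor and the power of $T$ in the bandit theorem of Chaudhary and Sinha.

## 3 The isolated setting

We now give each context its own learner and remove all arcs. Theorem 2.4 yields the factor $c_\alpha d_M$. In this section we eliminate $c_\alpha$, using the fact that the benchmark plays a single distribution on all the rounds of a learner.

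### 3.1 Algorithm design I: A myopic rule

Suppose for the moment that a learner sees the reward vector $q$ before acting. The distribution that maximizes $\sum_i\phi(x_iq_i)$ for that round alone is

$$
\chi_i(q)=\frac{q_i^{p/\alpha}}{\sum_kq_k^{p/\alpha}} .
$$

Although this rule has no memory, its cumulative rewards satisfy a first-order optimality condition on every sequence. Below, $\odot$ is the coordinatewise product.

**Lemma 3.1.** *For arbitrary positive vectors $q(1),\dots,q(T)$, define*

$$
Q^j=\sum_{t:c_t=j}q(t),\qquad Z^j=\sum_{t:c_t=j}\chi(q(t))\odot q(t).
$$

*Then*

$$
Q_i^j\le(Z_i^j)^\alpha\|Z^j\|_p^p\quad\text{for all }i,j. \tag{2}
$$

*Moreover, for every benchmark $x_*$, the vector $Y=\sum_jx_*^j\odot Q^j$ satisfies*

$$
\sum_i\phi(Y_i)\le\min\{d_M,N^{\alpha p}\}\sum_i\phi\Big(\sum_jZ_i^j\Big).
$$

See Section 6.3 for the proof.

### 3.2 Algorithm design II: Imitating the rule with bandit feedback

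A real learner must act before it sees any reward. It can still imitate the myopic rule on a fictitious sequence $q(t)$ whose total is close to the true total. We do this with the response-based approachability method of Bernstein and Shimkin (2015), combined with importance weighting. The use of approachability for global objectives goes back to Even-Dar et al. (2009).

Let $\epsilon=\delta^{p/\alpha}/N$ and $\mathcal X=\{x\in\Delta_N:x\ge\epsilon\mathbf 1\}$. Then $\chi(q)\in\mathcal X$ for every $q\in[\delta,1]^N$. The map $F(x,q)=(x\odot q,\;q)\in\mathbb R^{2N}$ is affine in each argument. Hence the saddle point below exists and can be found by linear programming.

> **Algorithm 2: Myopic Imitation** (one independent copy per context)
>
> 1. Set $\lambda\leftarrow0\in\mathbb R^{2N}$.
> 2. On each round $t$ with this context, do the following.
>    - Find a saddle point $(x(t),q(t))$ of $\min_{x\in\mathcal X}\max_{q\in[\delta,1]^N}\langle\lambda,F(x,q)\rangle$.
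>    - Pull $I_t\sim x(t)$ and form $\hat F(t)=r_{I_t}(t)\big(e_{I_t},\;e_{I_t}/x_{I_t}(t)\big)$.
>    - Update $\lambda\leftarrow\lambda+\hat F(t)-F\big(\chi(q(t)),q(t)\big)$.

Let $S^j=\sum_{t:c_t=j}r(t)$ be the rewards offered in context $j$, and let $R^j=\sum_{t:c_t=j}r_{I_t}(t)e_{I_t}$ be the rewards collected there. Define $Q^j$ and $Z^j$ from the vectors $q(t)$ as in Lemma 3.1.

**Lemma 3.2.** *With $\eta=\sqrt{MTN/\epsilon}$,*

$$
\mathbb E\sum_j\|R^j-Z^j\|_2\le2\eta,\qquad\mathbb E\sum_j\|S^j-Q^j\|_2\le3\eta .
$$

See Section 6.4 for the proof. The two lemmas give our second upper bound.

**Theorem 3.3.** *Let $c=\min\{d_M,N^{\alpha p}\}$. With no communication between contexts, Algorithm 2 satisfies*

$$
\mathrm{Regret}_T(c)\le2cN\phi(4\eta)=O_{\alpha,\delta}\big(cN^{2-\alpha}(MT)^{(1-\alpha)/2}\big).
$$

*Proof.* With $Y$ as in Lemma 3.1, every arm satisfies

$$
R_i^*\le Y_i+1+\sum_j\|S^j-Q^j\|_2,\qquad\sum_jZ_i^j\le R_i(T)+\sum_j\|R^j-Z^j\|_2 .
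$$

Apply Lemma 3.1 to each run and separate the error terms by the subadditivity of $\phi$. Jensen's inequality and Lemma 3.2 then give

$$
\mathrm{Regret}_T(c)\le N\phi(1+3\eta)+cN\phi(2\eta).
$$

The claim follows because $c\ge1$ and $\eta\ge1$. ∎

**Remarks:** The main experiment of Chaudhary and Sinha has $M=33$ and $\alpha=0.9$. For these values $d_M\approx1.33$, while their guarantee with full sharing is $c_\alpha\approx1.26$.

For $M=1$ the factor is $d_1=1$. This does not conflict with the impossibility result of Sinha et al. (2023, Theorem 2), which concerns their more general allocation model.

## 4 Lower bounds and the optimal factors

All three constructions activate learners in an order that keeps them from informing one another. The arms that the benchmark uses have hidden owners. A learner should serve its own arms, but cannot distinguish them from arms that others also serve.

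In the first construction, the arms lie on a geometric ladder of reward values. A learner's own arms on one rung look exactly like the other learners' arms on the next rung.

**Lemma 4.1.** *For every $G$ and $m$, we have $c^*(G,m)\ge d_K$.*

In the second construction, the rung determines when an arm stops paying. For $K=1$ this is the familiar nested instance from online matching (Karp et al., 1990; Devanur and Jain, 2012). For general $K$, it shows that the loss from not knowing the future multiplies the loss from not seeing the other learners.

**Lemma 4.2.** *For every $G$, we have $\liminf_{m\to\infty}c^*(G,m)\ge c_\alpha d_K$.*

These two constructions need many arms and a small $\delta$. The third loses a constant but works for all parameters.

**Lemma 4.3.** *Let $\kappa=\min\{K,N,\delta^{-1/\alpha}\}$. Then $c^*(G,m,N,\delta)\ge\kappa^{\alpha p}/7$.*

The proofs are in Sections 6.5–6.8. We can now state the main result.

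**Theorem 4.4.** *Let $0<\alpha<1$, let $G$ be any sharing graph, and let $K=K(G)$. The following hold with full information and with bandit feedback.*

1. *For every $m$, we have $d_K\le c^*(G,m)\le c_\alpha d_K$. Moreover,*
$$\lim_{m\to\infty}c^*(G,m)=c_\alpha d_K.$$
2. *If $m=1$ and $G$ has no directed cycle, in particular if nothing is shared, then*
$$c^*(G,1)=d_M.$$
3. *For all $m$, $N$ and $\delta$, with $\kappa=\min\{K,N,\delta^{-1/\alpha}\}$,*
$$\tfrac17\,\kappa^{\alpha(1-\alpha)}\le c^*(G,m,N,\delta)\le c_\alpha\,\kappa^{\alpha(1-\alpha)}.$$

*Proof.* Part 1 follows from Theorem 2.4 and Lemmas 4.1 and 4.2. In part 2 we have $K=M$, so Theorem 3.3 matches Lemma 4.1.

The lower bound in part 3 is Lemma 4.3. For the upper bound, take the best of three policies. Algorithm 1 achieves $c_\alpha K^{\alpha p}$, and Algorithm 2 achieves $N^{\alpha p}$ on any graph. Finally, uniformly random pulls give $\mathbb E\sum_iR_i(T)^p\ge(1-o(1))N^\alpha(\delta T)^p$, while $\sum_i(R_i^*)^p\le N^\alpha(N+T)^p$. They therefore achieve $\delta^{-p}$. ∎

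## 5 Conclusion and Future Work

When learners may serve many contexts, replacing the shared reward vector by a network multiplies the optimal approximation factor by exactly $d_K\le K^{1/4}$. When each learner serves one context and nothing is shared, the entire factor is $d_M$. Adding links does not reduce it as long as they form no directed cycle.

For general graphs and finite $m$, our results locate $c^*(G,m)$ only within the factor $c_\alpha<1.445$, and we leave its exact value open. We have not tried to optimize the additive regret. It would also be interesting to know whether merging by the maximum is optimal for other concave utilities.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

Sorting $Z_i^1,\dots,Z_i^K$ separately for each arm and each outcome changes neither the hypothesis nor the conclusion. We may therefore assume $Z_i^1=\bar Z_i$.

Put $b_k=\mathbb E\sum_i(Z_i^k)^p$. Since $b_k\le b_1$, there is $s\in[0,1]$ with $\sum_kb_k=b_1(1+(K-1)s)$. Write $Y_i^p=(Y_i\bar Z_i^{-\alpha})^p(\bar Z_i^p)^\alpha$. Hölder's inequality over arms and outcomes, together with (1), gives

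$$
\mathbb E\sum_iY_i^p\le\Big(\beta\sum_kb_k\Big)^pb_1^\alpha=\beta^pb_1\big(1+(K-1)s\big)^p .
$$

Next, $(\sum_kZ_i^k)^p$ is the $\ell_{1/p}$ norm of the vector $((Z_i^k)^p)_{k\le K}$, and $1/p>1$. The triangle inequality for this norm, followed by the convexity of $y^{1/p}$, gives

$$
\mathbb E\sum_i\Big(\sum_kZ_i^k\Big)^p\ge\Big(\sum_kb_k^{1/p}\Big)^p\ge b_1\big(1+(K-1)s^{1/p}\big)^p .
$$

The ratio of the two bounds is $\beta^pf_K(s)^p\le\beta^pd_K$. ∎

### 6.2 Proof of Lemma 2.2

Fix an arm $i$. The entries of a board never decrease. Let $\bar H$ be the largest final value of $H_i^v$ over all learners. To each round $t$ with $I_t=i$, assign the interval

$$
J_t=\big[H_i(t)-1,\ H_i(t)-1+r_i(t)\big).
$$

*The intervals cover exactly $[h-1,\bar H-1)$.* We show by induction that, at any time, the intervals created so far cover $[h-1,\max_vH_i^v-1)$. A new interval starts between $h-1$ and the current value of $\max_vH_i^v-1$, so it leaves no gap. It ends one unit below the newly posted height. Merging boards does not change $\max_vH_i^v$.

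*No point lies in more than $K$ intervals.* Let $t<t'$ be rounds on which arm $i$ is pulled, by learners $u$ and $v$ respectively. If $u=v$ or $u\to v$, then $H_i(t')\ge H_i(t)+r_i(t)$, so $J_t$ and $J_{t'}$ are disjoint. Hence the rounds whose intervals contain a given point belong to distinct learners, and every arc among these learners points from a later one to an earlier one. They induce an acyclic subgraph, so there are at most $K$ of them.

Now add the two intervals $[0,h-1)$ and $[\bar H-1,\bar H)$, and let $\mu(y)$ count the intervals containing $y$. Then $1\le\mu\le K$ on $[0,\bar H)$, and $\mu=0$ elsewhere. Define $Z_i^k$ as the Lebesgue measure of $\{y:\mu(y)\ge k\}$.

We have $Z_i^1=\bar H$, which proves (a). The sum $\sum_kZ_i^k$ is the total length of the intervals, which proves (b). Finally, $r_i(t)\le1$ implies $y\le H_i(t)$ on $J_t$. Therefore

$$
\phi(h-1)+\sum_{t:I_t=i}r_i(t)H_i(t)^{-\alpha}
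\le\int_0^{\bar H}\mu(y)y^{-\alpha}dy
=\sum_k\int_{\{\mu\ge k\}}y^{-\alpha}dy
\le\sum_k\int_0^{Z_i^k}y^{-\alpha}dy,
$$

where the last step holds because $y^{-\alpha}$ is decreasing. This is (c). ∎

### 6.3 Proof of Lemma 3.1

Let $z=\chi(q)\odot q$ and $A=\sum_kq_k^{p/\alpha}$. Then $z_i=q_i^{1/\alpha}/A$ and $\|z\|_p^p=A^\alpha$, so $q_i=z_i^\alpha\|z\|_p^p$. Sum this identity over the rounds of context $j$. Hölder's inequality and the superadditivity of $\|\cdot\|_p$ on $\mathbb R_+^N$ give

$$
Q_i^j=\sum_{t:c_t=j}z_i(t)^\alpha\|z(t)\|_p^p\le(Z_i^j)^\alpha\Big(\sum_{t:c_t=j}\|z(t)\|_p\Big)^p\le(Z_i^j)^\alpha\|Z^j\|_p^p .
$$

This proves (2).

With $\bar Z_i=\max_jZ_i^j$, inequality (2) implies

$$
\sum_iY_i\bar Z_i^{-\alpha}\le\sum_{j,i}x^j_{*,i}\|Z^j\|_p^p=\sum_{i,j}(Z_i^j)^p .
$$

Lemma 2.1, applied with $\beta=1$ and $M$ layers, gives the factor $d_M$.

For the factor $N^{\alpha p}$, put $Z=\sum_jZ^j$ and $B_i=\sum_jx^j_{*,i}\|Z^j\|_p$. By (2), the inequality $x\le x^p$ on $[0,1]$, and Hölder's inequality, we have $Y_i\le Z_i^\alpha B_i^p$. Superadditivity gives $\sum_iB_i\le\|Z\|_p$, so $\sum_iB_i^p\le N^\alpha\|Z\|_p^p$. One more application of Hölder's inequality yields

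$$
\sum_iY_i^p\le\Big(\sum_iZ_i^p\Big)^\alpha\Big(\sum_iB_i^p\Big)^p\le N^{\alpha p}\sum_iZ_i^p .\qquad\blacksquare
$$

### 6.4 Proof of Lemma 3.2

Fix a context $j$ that occurs $T_j$ times. Conditionally on the past, $\hat F(t)$ has mean $F(x(t),r(t))$. The saddle point property gives

$$
\langle\lambda,F(x(t),r(t))\rangle\le\langle\lambda,F(x(t),q(t))\rangle\le\langle\lambda,F(\chi(q(t)),q(t))\rangle .
$$

Thus the increment of $\lambda$ has nonpositive expected inner product with $\lambda$.

The increment is a difference of two nonnegative vectors. Its expected squared norm is therefore at most

$$
\mathbb E\|\hat F(t)\|_2^2+\mathbb E\|F(\chi(q(t)),q(t))\|_2^2\le(1+N/\epsilon)+(1+N)\le4N/\epsilon .
$$

Hence the final vector satisfies $\mathbb E\|\lambda\|_2\le2\sqrt{T_jN/\epsilon}$.

This final vector equals $(R^j-Z^j,\ \hat S^j-Q^j)$, where $\hat S^j$ is the sum of the second blocks of the vectors $\hat F(t)$. The difference $\hat S^j-S^j$ is a sum of $T_j$ martingale differences, each with second moment at most $N/\epsilon$. So $\mathbb E\|\hat S^j-S^j\|_2\le\sqrt{T_jN/\epsilon}$. Both claims now follow from the triangle inequality and $\sum_j\sqrt{T_j}\le\sqrt{MT}$. ∎

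### 6.5 Common setup for the lower bounds

Choose $K$ learners that induce an acyclic subgraph, and order them so that no arc leads from an earlier one to a later one. Activate them in this order, each for one block of $T/K$ rounds. While a learner is active, all the other boards it can read are still in their initial state. Its pulls therefore depend only on its own reward vectors and on the random bits of the policy.

Each construction specifies *types* of arms and the number of arms of each type. The types are assigned to the arms by a uniformly random permutation. The reward of an arm depends only on its type and the round.

Define the *score* as $\sum_i(R_i(T)-1)^p$, and likewise for the benchmark. It differs from $p\sum_i\phi(R_i(T))$ by at most $N$. Rounding the lengths of blocks and phases changes scores by $O(1)$, so we ignore it. We use three facts.

**(F1)** On a given round, put two arms in the same *class* if they have offered the active learner the same rewards on all its rounds, including the current one. Given that the pulled arm is in a class, its type is distributed as that of a uniformly random member of the class. Indeed, condition on these reward vectors and on the random bits of the policy. The pull is then determined, while the types are still uniformly permuted within each class.

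**(F2)** If a set of types comprises $n$ arms with expected total reward $y$, its expected score is at most $n^\alpha y^p$. This is Jensen's inequality, with equality for a deterministic equal split. By subadditivity, different parts of the reward may be bounded separately.

**(F3)** Suppose that the benchmark scores at least $aT^p$ for every permutation, and that every policy has expected score at most $bT^p$, where $a$ and $b$ do not depend on $T$. Then every achievable factor is at least $a/b$. Indeed, by averaging, some fixed permutation gives $p\,\mathrm{Regret}_T(c)\ge(a-cb)T^p-O(1)$.

### 6.6 Proof of Lemma 4.1

Fix a rational $s\in(0,1)$ and an integer $L\ge3$. A type consists of an *owner* among the $K$ learners and a *level* $\ell\in[L]$. Each owner has $ns^\ell$ arms of level $\ell$, where $n$ is chosen to make these numbers integers.

Only one context of each learner is used, and its reward vector is constant. For a given learner, an arm of level $\ell$ has *label* $\ell$ if the learner owns it, and label $\ell-1$ otherwise. An arm with label $\ell$ pays

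$$
a_\ell=s^{(L-\ell)\alpha/p},
$$

so we may take $\delta=a_0$. The quantity $B=(Kns^\ell)^\alpha(Ta_\ell)^p$ does not depend on $\ell$.

*The benchmark.* Let each learner put mass $1/L$ on its own arms of each level, spread equally. Level $\ell$ then receives total reward $Ta_\ell/L$, split equally among its arms. The score is $L\cdot BL^{-p}=BL^\alpha$.

*An arbitrary policy.* Let $z_\ell T$ be the expected number of rounds on which the active learner pulls an arm with label $\ell$. Then $\sum_\ell z_\ell=1$.

For $1\le\ell\le L-1$, the class with label $\ell$ contains $ns^\ell$ of the learner's own arms, which have level $\ell$. It also contains $(K-1)ns^{\ell+1}$ other arms, which have level $\ell+1$.

Write the expected total reward of level $\ell$ as $Ta_\ell y_\ell$. Clearly $y_\ell\le1$. By (F1) and the identity $sa_{\ell-1}=s^{1/p}a_\ell$,

$$
y_\ell=\frac{z_\ell+(K-1)s^{1/p}z_{\ell-1}}{1+(K-1)s}\qquad(2\le\ell\le L-1).
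$$

Hence $\sum_{\ell=2}^{L-1}y_\ell\le1/f_K(s)$. By (F2) and concavity, the expected score is at most

$$
B\sum_{\ell=1}^Ly_\ell^p\le B\big(L^\alpha f_K(s)^{-p}+2\big).
$$

Now (F3) gives $c^*(G,m)\ge\big(f_K(s)^{-p}+2L^{-\alpha}\big)^{-1}$. Let $L\to\infty$ and take the supremum over $s$. ∎

### 6.7 Proof of Lemma 4.2

Fix a rational $\theta\in(0,1)$ and an integer $D\ge1$, and put $s=\theta^D$. Each arm has an owner and a level in $[m+D]$. For each owner and each $\ell\in[m+D]$, exactly $n\theta^\ell$ arms have level *at least* $\ell$. Again $n$ is chosen to make these numbers integers.

Divide the block of each learner into $m$ phases. Phase $j$ uses the learner's $j$th context and lasts $\tau\theta^{-j\alpha/p}$ rounds, where $\tau$ is proportional to $T$. In phase $j$, an arm is *live* in either of two cases:

- the active learner owns it and its level is at least $j$;
- another learner owns it and its level is at least $j+D$.

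Live arms pay $1$, and the others pay $\delta$.

*The benchmark.* In phase $\ell$, let each learner play uniformly on its own $n\theta^\ell(1-\theta)$ arms of level $\ell$. Each of these arms receives

$$
w_\ell=\frac{\tau\theta^{-\ell/p}}{n(1-\theta)} .
$$

Level $\ell\le m$ contributes $B=Kn\theta^\ell(1-\theta)w_\ell^p$, which does not depend on $\ell$. The score is $mB$.

*An arbitrary policy.* We first count the rewards from live arms. Within a block the live sets are nested, so the $n\theta^j(1+(K-1)s)$ live arms of phase $j$ form one class. By (F1), the expected reward per arm of any live type in that phase is at most

$$
\frac{\tau\theta^{-j/p}}{n(1+(K-1)s)} .
$$

An arm of level $\ell\le m$ is live in the phases $j\le\ell$ of its owner and in the phases $j\le\ell-D$ of the other $K-1$ learners. Summing the geometric series, the expected reward per arm of level $\ell$ is at most

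$$
\frac{\tau\theta^{-\ell/p}\big(1+(K-1)s^{1/p}\big)}{n(1+(K-1)s)(1-\theta^{1/p})}=\frac{w_\ell}{\gamma},
\qquad\text{where }\gamma=f_K(s)\frac{1-\theta^{1/p}}{1-\theta}.
$$

By (F2), these $m$ levels contribute at most $mB\gamma^{-p}$.

There are $Kn\theta^{m+1}$ arms of level greater than $m$. Since $1-\theta^{1/p}\ge1-\theta$, the same summation bounds their expected reward per arm by $Kw_m$. They contribute at most $BK/(1-\theta)$.

The rewards of size $\delta$ contribute at most $N^\alpha(\delta T)^p$. Since $B$ is proportional to $T^p$, we can make this at most $B$ by choosing $\delta>0$ small, independently of $T$.

By (F3),

$$
c^*(G,m)\ge\Big(\gamma^{-p}+\frac1m\Big(1+\frac K{1-\theta}\Big)\Big)^{-1},
$$

so $\liminf_mc^*(G,m)\ge\gamma^p$. Given any $s_0\in(0,1)$, let $\theta\uparrow1$ and choose $D$ so that $\theta^D\to s_0$. Then $\gamma^p\to c_\alpha f_K(s_0)^p$. Taking the supremum over $s_0$ completes the proof. ∎

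### 6.8 Proof of Lemma 4.3

The instance in which all rewards equal $1$ shows that $c^*(G,m,N,\delta)\ge1$. This settles the case $\kappa<2$. Otherwise, put

$$
k=\lfloor\kappa/2\rfloor,\qquad b=\lfloor N/(2k)\rfloor,\qquad n=\lfloor k^\alpha\rfloor .
$$

Then $k\ge\kappa/4$ and $(k+n)b\le N\le4kb$.

Use only $k$ of the $K$ learners, each with one context and a block of $T/k$ rounds. Each learner owns $b$ arms, which pay $1$ on its rounds. Another $nb$ *common* arms pay $1$ on every round. All other rewards equal $\delta$.

The benchmark that plays uniformly on the active learner's own arms scores $B=(kb)^\alpha T^p$. For an arbitrary policy, (F1) shows that a pull paying $1$ goes to an owned arm with probability $1/(n+1)$. Apply (F2) separately to the unit rewards of owned arms, the rewards of common arms, and the remaining rewards of size $\delta$. The expected score is at most

$$
B\Big((n+1)^{-p}+(n/k)^\alpha+4^\alpha\delta^p\Big)\le B\big(2k^{-\alpha p}+4\kappa^{-\alpha p}\big)\le(2\sqrt2+4)B\kappa^{-\alpha p},
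$$

where we used $\delta\le\kappa^{-\alpha}$ and $\alpha p\le1/4$. Since $2\sqrt2+4<7$, the claim follows from (F3). ∎
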